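# The Cost of Growing Circles from Random Centers in Road Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The circle-growing algorithm of Eppstein, Goodrich, Korkmaz, and Mamano divides an $n$-node road network into $k$ stable districts of size $q=n/k$. It explores $\Theta(nk)$ nodes in the worst case, and its authors asked whether it is provably faster when the centers are random. We answer this question for networks of dimension $d$, defined by bounds on ball sizes and covering numbers. For every sufficiently large constant $q$, the expected number of explored nodes on the worst such network is
$$\Theta(nk^{\gamma}),\qquad \gamma=\max\Big\{\frac12,\ 1-\frac{\log_3 2}{d}\Big\},$$
apart from a logarithmic gap at $d=\log_3 4$. In dimension two, $\gamma=0.6845\ldots$, and the lower bound holds on subgraphs of the square grid with unit edge lengths. The lower bound holds for all sufficiently large $q$, constant or not. For unrestricted $q$ we prove an upper bound that is weaker but still polynomially smaller than $nk$.

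## 1 Introduction

*Stable graph matching* was proposed by Eppstein, Goodrich, Korkmaz, and Mamano [5] as a way to draw districts of equal population. A road network is modeled as a connected undirected graph with $n$ nodes and positive edge lengths, and $k$ of its nodes are *centers*. Every center must receive the same number of nodes, its *quota*. No node and center may both prefer each other, by shortest-path distance, to a partner they were given. Once ties are broken, the solution is unique.

The fastest method in the experiments of [5] was *circle growing*. It runs Dijkstra's algorithm from all centers at the same speed, gives each node to the first center that reaches it, and stops each search when its quota is met. The reported times, obtained with random centers, grow roughly like $\sqrt k$, although the worst-case bound is linear in $k$. That paper asks whether random centers yield a better expected bound.

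In this work, the network is fixed and the centers are a uniformly random set of $k$ nodes. We assume that the quota $q=n/k$ is an integer and that $q\ge2$. Ties are broken by an order on the ordered pairs of nodes, fixed before the centers are drawn. Our results hold for every such order. We study two quantities.

- The *work* $W$ is the total number of nodes explored by the $k$ searches. On networks of bounded degree, circle growing takes time $\Omega(W)$ and $O(W\log n)$.
- The *total rank* $R$ is the sum, over all nodes, of the position of the node's center in its preference list.

These are also the numbers of proposals made by the Gale–Shapley algorithm when the centers propose and when the nodes propose, respectively.

Some assumption on the network is needed, even for subgraphs of the grid. Consider a comb with $a$ teeth of $8a$ nodes each, with unit lengths, and let $k\le a/4$. Half of the nodes have depth at least $4a$, and at most $8ak\le n/4$ nodes share a tooth with their center. So at least $k/4$ centers serve a node of depth at least $4a$ in another tooth. Each of them explores all nodes of depth at most $3a$, and $W=\Omega(nk)$ wherever the centers are.

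The comb is unlike a road network because it cannot be covered by a few small neighborhoods. Formally, we consider the following networks.

**Definition 1.1 (Dimension).** A network has *dimension $d$*, with constant $\Lambda\ge1$, if for every $r\ge1$:

- **(D1)** every ball of radius $r$ contains at most $\Lambda r^d$ nodes;
- **(D2)** the nodes can be partitioned into at most $\max\{1,\Lambda n/r^d\}$ sets of diameter at most $r$.

For example, a square grid with edge lengths between two positive constants has dimension two. Throughout, $d$ and $\Lambda$ are fixed, and hidden constants do not depend on $k$ or $q$.

### 1.1 New Results

Let $\alpha=\log_3 2$ and $\gamma(d)=\max\{1/2,\,1-\alpha/d\}$. Our main result is a lower bound for a street grid in which some streets are closed.

**Theorem 1.2.** There is a constant $q_0$ such that, for all $q\ge q_0$ and all $k$, some connected subgraph of the square grid, with unit lengths, $n=qk$ nodes, and dimension two, has
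$$\mathbb EW,\ \mathbb ER=\Omega(nk^{\gamma(2)})=\Omega(nk^{0.6845\ldots}).$$

**Theorem 1.3.** For every $d>0$ there is a constant $q_0$ such that, for all $q\ge q_0$ and all $k$, some weighted planar network of maximum degree three, with $n=qk$ nodes and dimension $d$, has $\mathbb EW,\ \mathbb ER=\Omega(nk^{\gamma(d)})$.

**Theorem 1.4.** On every network of dimension $d\ne2\alpha$, and for every $q\ge2$,
$$\mathbb EW=O\big(n\min\{qk^{\gamma(d)},\,k^{(4+\gamma(d))/5}\}\big),\qquad \mathbb ER=O(nk^{\gamma(d)}).$$
For $d=2\alpha$, the bounds hold with an additional factor $\log(k+1)$.

These theorems have the following consequences.

- Random centers give a polynomial speedup in every fixed dimension and for every $k$. In dimension two, $\mathbb EW=O(nk^{0.937})$.
- For every constant $q\ge q_0$, the optimal exponent for the work is exactly $\gamma(d)$. For the total rank, it is $\gamma(d)$ for all $q\ge q_0$.
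- The $\sqrt k$ behavior seen in the experiments is guaranteed for bounded quotas when $d<\log_3 4\approx1.26$. It can fail in every dimension above $\log_3 4$.
- For constant $q\ge q_0$, circle growing can take expected time $\Omega(n^{1.68})$ on a two-dimensional subgraph of the grid. This is polynomially slower than the $O(n^{3/2}\log n)$ nearest-neighbor chain algorithm of [5].

### 1.2 Prior Related Work

Circle growing goes back to the stable allocation of Hoffman, Holroyd, and Peres [8]. Eppstein, Goodrich, and Mamano [6] studied it on pixel grids and observed that many random centers have distant outliers. The nearest-neighbor chain algorithm uses their data structure from [7]. We know of no earlier nontrivial bound on the expected work of circle growing in networks.

The closest probabilistic result is due to Holroyd, Pemantle, Peres, and Schramm [9]. For Poisson points in the Euclidean plane, they show that a stable match is longer than $r$ with probability $O(r^{-0.496\ldots})$. Lemma 4.1 gives the exponent $\alpha=0.630\ldots$ in every two-dimensional network, and Theorem 1.2 shows that it cannot be increased in this class.

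The number $\log_3 2$ comes from Reingold and Tarjan's worst-case analysis of greedy matching [12], which has also been used for stable matching by Emek, Langner, and Wattenhofer [4]. Our construction uses their Cantor-like spacing, and the potential in Lemma 4.1 is a version of their upper-bound argument. Their adversary places the points. Here the centers are random, so the network itself must create the bad pattern, preserve it against fluctuations at every scale, and fit in the grid.

We also use hierarchical matching as in [1, 9], and a recursive grid layout in the style of Leiserson [11] and Valiant [13].

## 2 Circle growing as cancellation

Each center is assigned to itself. We therefore give *charge* $q-1$ to each center and $-1$ to every other node. We then process the ordered pairs $(u,v)$ of distinct nodes by increasing distance. If the current charges of $u$ and $v$ are $a$ and $b$, we replace them by
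$$a-\min(a^+,b^-)\qquad\text{and}\qquad b+\min(a^+,b^-),$$
where $a^+=\max(a,0)$ and $b^-=\max(-b,0)$. A unit is cancelled exactly when circle growing assigns $v$ to $u$. The same rule can be applied to any real vector of charges.

Let $\chi_t$ be the vector of charges at *time* $t$, after all pairs at distance at most $t$ have been processed. We write $\chi_t(A)$ for the total charge of a set $A$, and $\|\cdot\|$ for the $\ell_1$ norm. A center is *active* while its charge is positive. A center that is active at time $t$ has explored its entire ball of radius $t$. A center that is inactive at time $t$ never explores beyond that ball.

Charges only move toward zero. This gives the *separation property*: at time $t$, every positive node is at distance greater than $t$ from every negative node.

**Lemma 2.1.** Every step preserves the coordinatewise order between charge vectors and does not increase the $\ell_1$ distance between them.

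*Proof.* Both new charges are nondecreasing functions of $a$ and $b$, so a step $f$ preserves order. It also preserves total charge. Hence
$$\|f(x)-f(y)\|\le\|f(x\vee y)-f(x\wedge y)\|=\|x-y\|.\qquad\square$$

The monotonicity is familiar from [8], and the last deduction is due to Crandall and Tartar [3]. We will often *erase* some charges, setting them to zero. By Lemma 2.1, this changes all later states by at most the norm of what was erased.

It is convenient to use the *independent model*, in which each node is a center independently with probability $1/q$. In both models, $\chi_0(A)$ has mean zero and variance at most $q|A|$, and $\mathbb E|\chi_0(v)|<2$ for each node $v$.

**Lemma 2.2.** In the independent model, let $F$ be the $\ell_1$ distance from $\chi_t$ to a fixed nonempty set of vectors. If $\Pr[F\le s]\ge1/2$, then $\mathbb EF\le s+\sqrt{2qn}$.

*Proof.* By Lemma 2.1, changing whether one node is a center changes $F$ by at most $q$. The Efron–Stein inequality [2] bounds the variance by the sum of the expected variances in the individual variables, so $\operatorname{Var}F\le n\cdot q^2/q=qn$. If $\mathbb EF>s$, then also $\operatorname{Var}F\ge(\mathbb EF-s)^2/2$. $\square$

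The next lemma describes how two opposite pairs of charges combine into one longer pair.

**Lemma 2.3.** Suppose that disjoint sets $A_1,A_2,A_3,A_4$ carry total charges $X,-X,Y,-Y$, where $X,Y>0$ and each set has charges of one sign. Suppose that no pair of oppositely charged nodes in these sets has been processed yet, and that no other charged node is within distance $t$ of them. Assume also that:

1. every $A_2$–$A_3$ distance is smaller than every $A_1$–$A_2$ or $A_3$–$A_4$ distance;
2. the latter distances are at most $t$, and every $A_1$–$A_4$ distance exceeds $t$.

Then at time $t$, the sets $A_2$ and $A_3$ are uncharged, and $A_1$ and $A_4$ carry $\pm\min(X,Y)$.

*Proof.* First $A_2$ and $A_3$ cancel $\min(X,Y)$ units. If $X\ge Y$, the remaining $X-Y$ units of $A_2$ then cancel against $A_1$, and $A_4$ is untouched. The other case is symmetric. $\square$

## 3 Lower bounds

The construction has two ideas. Two neighboring towns of unequal size exchange a nonzero amount of charge on average, so many such pairs side by side create a surplus at one end and a deficit at the other. We then repeatedly apply Lemma 2.3 to move the surplus and deficit far apart.

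Until Section 3.6, we assume $d>2\alpha$ and use the independent model.

### 3.1 Towns and blocks

We build two versions at once, out of *roads* and *towns*.

- In the *grid version*, $d=2$. A road is a path of unit edges. A town with $N$ nodes is induced by the first $N$ points, in row order, of a square of side $\lceil\sqrt N\rceil$.
- In the *weighted version*, a road is a single edge. A town has nodes $1,\dots,N$, and node $i\ge2$ is joined to $\lfloor i/2\rfloor$ by an edge of length $(N/i)^{1/d}$.

Towns have dimension $d$. For the weighted town, the subtree below $i$ has at most $2N/i$ nodes and diameter $O((N/i)^{1/d})$. If a ball of radius $r$ has more than one node, its top node $i$ satisfies $N/(2i+1)\le r^d$, which gives (D1). The subtrees rooted at $i,\dots,2i-1$, together with the remaining singletons, give (D2) for a suitable $i$.

A town is attached by a unit edge from its first node to a road node, its *gate*. Let $\sigma$ be an upper bound on the distance from a town node to its gate.

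A *link* is a road of length $\lambda$ between a left and a right terminal. A town of $m=\lfloor q/3\rfloor$ nodes is attached at the left terminal, and a town of $2m$ nodes at the right terminal. A *block* is obtained from a link by the following operations.

- $\operatorname{Ext}(H,r)$ attaches a road of length $r$ at each terminal of $H$. The far ends are the new terminals.
- $\operatorname{Par}(H,r)$ takes two copies of $H$. It joins their left terminals to a new left terminal, and their right terminals to a new right terminal, by four roads of length $r$.
- $\operatorname{Ser}(H,r)$ takes two copies of $H$ and joins the right terminal of the first to the left terminal of the second by a road of length $r$.

Blocks are planar, and weighted blocks have maximum degree three. All simple paths between the terminals have the same length, the *length* of the block. The *height* $h$ of a point on a road is its distance from the left terminal minus half this length. A town node has the height of its gate.

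Every road point lies on a simple path between the terminals. Consequently:

- **(H1)** Any two nodes satisfy $\operatorname{dist}(u,v)\ge|h(u)-h(v)|$.
- **(H2)** If $u$ and $v$ lie on opposite sides of a point separating the terminals, then $\operatorname{dist}(u,v)\le|h(u)-h(v)|+2\sigma$.
- **(H3)** The diameter is at most the length plus $2\sigma$, as we see by taking the shorter of the routes through the two terminals.

The operations do not change distances inside a copy of $H$.

### 3.2 The construction

We choose large integer constants $C_1,M,K,q_0$, in this order, with $M$ a power of two. Let
$$\sigma=2\lceil C_1(Mq)^{1/d}\rceil,\qquad \lambda=K\sigma,\qquad w_j=3\sigma7^j,\qquad r_j=4\sigma9^j.$$

To build $H_0$, apply $\operatorname{Ext}(\cdot,\lambda)$ to a link, and then apply $\operatorname{Par}(\cdot,4\sigma)$ until there are $M$ links. We call the result a *bundle*. Applying $\operatorname{Ser}(\cdot,4\sigma)$ three times gives $H_0$, a row of eight bundles.

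In $H_j$, let the outermost towns have heights $\pm\ell_j$, and let the terminals have heights $\pm(\ell_j+\theta_j)$. Define powers of two $b_j=2^{a_j}$ by
$$N_j:=b_0\cdots b_{j-1}=4^{-j}\,2^{\lceil jd\log_2 9\rceil}.$$
Since $9^d>16$, the integers $a_j$ are positive. They are bounded in terms of $d$. Since $9^\alpha=4$,
$$9^{(d-\alpha)j}\le N_j\le2\cdot9^{(d-\alpha)j}.\tag{1}$$

Put $D_j=4\ell_j-6w_j$. We obtain $H_{j+1}$ as follows.

1. Apply $\operatorname{Ext}(\cdot,E_j)$ to $H_j$, where $E_j=\ell_j-3w_j-\theta_j-(a_j+\frac12)r_j$.
2. Apply $\operatorname{Par}(\cdot,r_j)$ a total of $a_j$ times. This gives a bundle of length $D_j-r_j$ containing $b_j$ copies of $H_j$.
3. Apply $\operatorname{Ser}(\cdot,r_j)$ and then $\operatorname{Ser}(\cdot,D_j+r_j)$.

The four bundles of $H_{j+1}$ have their midpoints at heights $-2D_j,-D_j,D_j,2D_j$. Thus $\ell_{j+1}=9\ell_j-12w_j$ and $\theta_{j+1}<\ell_j$. Solving the recurrence gives
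$$\ell_j=(\ell_0-6w_0)9^j+6w_j.$$
As $K$ grows, $\ell_0/\lambda\to11$ and $\theta_0/\lambda\to1$. We can therefore choose $K$ so that, for all $j$,
$$w_j,\ (a_j+1)r_j\le\frac{\ell_j}{1000},\qquad \theta_j\le\frac{\ell_j}{8},\qquad E_j\ge0.87\,\ell_j.\tag{2}$$
All road lengths are even integers.

The point of height zero separates the terminals of $H_j$. Each half has diameter at most $\ell_j+\theta_j+2\sigma$, by the argument for (H3). Together with (H2), this gives
$$\operatorname{dist}(u,v)\le\ell_j+\max\{\theta_j,h(v)\}+2\sigma\qquad\text{if }-\ell_j\le h(u)\le0.\tag{3}$$

We next count nodes. Let $H_j$ have $n_j$ nodes. Let $z_j$ of them lie in its *tails*, the road nodes with $|h|>\ell_j$. Let $\nu_j$ be the number of nodes of $H_{j+1}$ outside its copies of $H_j$.

In both versions, $H_0$ has $O(\sqrt q)$ road nodes and $\nu_j=O(\sqrt q\,9^{dj/2})$, with constants depending on $M$ and $K$. We also have $n_{j+1}=4b_jn_j+\nu_j$ and $z_{j+1}\le b_jz_j+\nu_j$. Using (1) and $d-\alpha>d/2$, we get, for $q\ge q_0$,
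$$Mq\,9^{dj}\le n_j\le20Mq\,9^{dj},\qquad \nu_j\le q\,9^{dj/2},\qquad z_j=O(\sqrt q\,N_j).\tag{4}$$

### 3.3 Creating a dipole

The two *ends* of $H_j$ are
$$S=\{v:h(v)\le-\ell_j+w_j\},\qquad T=\{v:h(v)\ge\ell_j-w_j\}.$$
A *dipole of strength $x$* is a vector that is nonnegative on $S$, nonpositive on $T$, and zero elsewhere, with total charge $x$ on $S$ and $-x$ on $T$.

Put $\tau_j=1.7\,\ell_j$, and run the cancellation process on $H_j$ alone. Let $F_j$ be the distance from $\chi_{\tau_j}$ to the set of dipoles of strength at least $x_j$. The numbers $x_j$ are defined in the next two lemmas. They do not depend on the tie-breaking order.

**Lemma 3.1.** There is an $x_0\ge Mq/250$ for which $\mathbb EF_0\le14\sqrt{qn_0}$.

*Proof.* Erase the initial charges of the road nodes. Their expected norm is at most $q\sqrt M$ for $q\ge q_0$.

Each town has charges of only one sign by time $2\sigma$. The two towns of a link finish interacting by time $\lambda+2\sigma$, while towns in different links are at least $2\lambda$ apart.

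If exactly one town of a link contains a center, it serves all nodes of the other town, because $3m\le q$. Otherwise no charge passes between them. With $y=(1-1/q)^m$, the expected resulting charge of the small town is therefore
$$\mu=m\,y(1-y^2)-2m\,(1-y)y^2=m\,y(1-y)^2.$$
The large town has expected charge $-\mu$. Since $m\ge q/5$ and $2/3\le y\le e^{-1/5}$, we have $\mu\ge q/250$. Each of these charges has variance at most $q^2$, and different links are independent. Set $x_0=M\mu$.

Divide the towns into nine groups. The first consists of the small towns of the first bundle, and the last consists of the large towns of the last bundle. Each other group consists of the large towns of one bundle and the small towns of the next.

For large $K$, each group has diameter less than $2.5\lambda$. Towns in different groups and different links are at least $3\lambda$ apart. So at time $2.5\lambda$ each group has charges of one sign, and its total charge has not changed since time $\lambda+2\sigma$.

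These totals have means $x_0,0,\dots,0,-x_0$ and standard deviations at most $q\sqrt{2M}$. The state is thus within expected distance $9q\sqrt{2M}$ of a dipole of strength $x_0$ supported at heights $\pm\ell_0$. Such a dipole does not change before time $2\ell_0>\tau_0$. Lemma 2.1 and (4) give
$$\mathbb EF_0\le(9\sqrt2+1)q\sqrt M\le14\sqrt{qn_0}.\qquad\square$$

### 3.4 Lengthening a dipole

Lemma 2.1 alone is not enough for the induction. It lets the error grow by a factor of $4b_j$, whereas the strength grows only by $b_j$. We show that, with constant probability, the dipoles absorb every misplaced charge. Lemma 2.2 then returns the error to the level of a single random fluctuation.

**Lemma 3.2.** There are numbers $x_j\ge N_jMq/300$ such that $\mathbb EF_j\le14\sqrt{qn_j}$ for every $j$ and every tie-breaking order.

*Proof.* Define
$$e_j=8\big(56b_j\sqrt{qn_j}+2\nu_j\big),\qquad x_{j+1}=b_jx_j-e_j.$$
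By (1) and (4), $e_j/N_j\le Cq\sqrt M\,9^{-(d/2-\alpha)j}$, where $C$ depends only on $d$. Since $d>2\alpha$, we can choose $M$ so that $\sum_je_j/N_j<x_0/8$. Then $x_j\ge\frac78N_jx_0\ge N_jMq/300$, and $e_j<x_j/4$.

We use induction, starting from Lemma 3.1. We omit the subscript $j$ and use primes for level $j+1$. Let $\chi$ be the process on $H'$.

*Comparison with exact dipoles.* Erase the initial charges of the $\nu$ new road nodes. Different copies of $H$ are at least $2E>\tau$ apart, so they then evolve separately until time $\tau$. At that time, replace the state of each copy by a nearest dipole of strength at least $x$. Call the resulting vector $\psi$.

Let $\eta$ be the total norm of these modifications. Then $\|\chi_\tau-\psi\|\le\eta$, and the induction hypothesis gives $\mathbb E\eta\le e/8$.

Let $\zeta$ be the norm of the initial charges on the tails of all $4b$ copies. By (4), $\mathbb E\zeta\le8bz\le x/32$ for $q\ge q_0$. By Markov's inequality, with probability at least $3/4$ we have $\eta\le e$ and $\zeta\le x/4$. Assume this event. In particular,
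$$x>2(\eta+\zeta).\tag{5}$$

*Evolution of the exact dipoles.* Let $S_i$ and $T_i$ be the unions of the left and right ends of the copies in bundle $i$. In $\psi$, they carry opposite totals of absolute value at least $bx$. Oppositely charged nodes of $\psi$ are more than $\tau$ apart. Properties (H1)–(H3) give the following bounds on all distances between the listed sets.

| Sets | Lower bound | Upper bound |
|---|---|---|
| $T_1,S_2$ or $T_3,S_4$ | $2E$ | $2\ell-4w+2\sigma$ |
| $S_i,T_i$ | $2\ell-2w$ | $D-r+2\sigma<D$ |
| $T_2,S_3$ | $D+r$ | $6\ell-10w+2\sigma$ |
| $S_1,T_2$ or $S_3,T_4$ | $6\ell-8w$ | $\ell'+\theta'+2\sigma<\tau'$ |
| $S_1,T_4$ | $2\ell'-2w>\tau'$ | |

Continue the process from $\psi$. The first two bundles are more than $D$ away from the last two, so we can apply Lemma 2.3 to each pair of bundles with $t=D$. Then apply it to $S_1,T_2,S_3,T_4$ with $t=\tau'$. The result is a dipole on $H'$ of strength at least $bx$. By Lemma 2.1,
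$$\chi_{\tau'}(S')\ge bx-\eta\ge x',\qquad -\chi_{\tau'}(T')\ge bx-\eta\ge x'.\tag{6}$$

*Absorption of misplaced charges.* We claim that at time $\tau'$ no node outside $T'$ is negative. Let $v$ be such a node, so that $h(v)<\ell'-7w$.

Suppose first that $h(v)\le6.2\,\ell$. The initial charges on the tails of $H'$ have norm at most $\zeta+\eta$. By (5) and (6), some node $u\in S'$ outside the tails is positive at time $\tau'$. By (3) and (2),
$$\operatorname{dist}(u,v)\le\ell'+6.2\,\ell+2\sigma\le\tau'.$$
So $v$ is not negative, by separation.

Suppose instead that $h(v)>6.2\,\ell$. Relative to the midpoint of the fourth bundle, the height of $v$ lies between $-1.8\,\ell$ and $\ell-7w$. Hence $v$ lies in a copy of $H$ in that bundle, or on the road of length $E$ attached to that copy's left terminal.

Let $\psi^*$ be $\psi$ with the tails of all copies erased. Then $\|\chi_\tau-\psi^*\|\le\eta+\zeta$. The left end of each copy has charge at least $x-\eta-\zeta$ in $\psi^*$.

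By (H1), opposite charges in $\psi^*$ are at least $D-2\ell=2\ell-6w$ apart. Thus $\psi^*$ does not change up to time
$$t^*=2\ell-7w+2\sigma.$$
By Lemma 2.1 and (5), the left end of our copy contains a node $u$, outside its tails, that is positive in $\chi_{t^*}$.

If $v$ is in the copy, (3) gives $\operatorname{dist}(u,v)\le t^*$. If $v$ is on the attached road, then $\operatorname{dist}(u,v)\le0.8\,\ell+w+\sigma\le t^*$. In either case, $v$ is not negative at time $t^*$ or later. This proves the claim. Symmetrically, no node outside $S'$ is positive at time $\tau'$.

*Resetting the error.* The state $\chi_{\tau'}$ now has the sign pattern of a dipole and satisfies (6). The absolute charges of its ends differ by $|\chi_0(H')|$. Scaling down the larger end shows that $F'\le|\chi_0(H')|$.

By Chebyshev's inequality, $|\chi_0(H')|\le2\sqrt{qn'}$ with probability at least $3/4$. Hence $F'\le2\sqrt{qn'}$ with probability at least $1/2$. Lemma 2.2 gives $\mathbb EF'\le(2+\sqrt2)\sqrt{qn'}$. $\square$

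### 3.5 Drawing the network in the grid

A block *fits* an $x\times y$ box if it is a subgraph of the grid $[0,x]\times[0,y]$ with its terminals at $(0,0)$ and $(x,y)$. We always take $x$ and $y$ even.

**Lemma 3.3.** In the grid version, $H_j$ fits a box with sides $O(\sqrt{n_j})$.

*Proof.* Suppose that $H$ fits an $x\times y$ box with $x,y\ge12$. Let $r\ge4\max(x,y)$ be even, and let $c$ be the smallest even integer at least $r/y$.

Add $c$ columns to the left of the box, and extend the left terminal along their bottom row. Each pair of new columns has room for a U-shaped detour of height up to $y$. This *stub* can therefore be given any even length between $c$ and $c+cy$. The right terminal can be extended in the same way along the top row. We realize the three operations as follows.

- For $\operatorname{Ext}(H,r)$, use two stubs of length $r$. The box is $(x+2c)\times y$.
- For $\operatorname{Ser}(H,r)$, give the first copy a right stub of length $r-y-2$. Place the second copy two units further right, and connect them through the intervening column. The box is $(2x+c+2)\times y$.
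- For $\operatorname{Par}(H,r)$, give both copies both stubs, and place them side by side, two units apart. Join the left stubs to a new corner two rows below, and the right stubs to a new corner two rows above. The connecting paths have lengths $2$ and $x+2c+4$, and we choose the stubs to make each total equal to $r$. The box is $(2x+4c+2)\times(y+4)$.

All required stub lengths lie in the available range, since $c\le r/12+2$.

A link fits a box with sides between $\sqrt q$ and $4\sqrt q$, for $q\ge q_0$. Its road runs below the small town, through a strip of $O(\lambda/\sqrt q)=O(1)$ columns of detours, up one column, and above the large town.

Now apply the operations, reflecting the drawing in the diagonal after each Par or Ser. Suppose that the additive terms in the side lengths total at most $\sqrt q$ per doubling. Then after $i$ doublings both sides lie between $2^{(i-1)/2}\sqrt q$ and $C2^{i/2}\sqrt q$, for an absolute constant $C$.

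While building $H_{j+1}$, there are at most $16M\cdot81^{j+1}$ links, and all new roads have length at least $4\sigma9^j$. So $r\ge4\max(x,y)$ holds if $C_1$ is large. The new roads have length $O(K\sigma9^j)$, so $c$ is bounded independently of $j$ and $q$. The same estimates hold while building $H_0$. The supposition on the additive terms thus follows by induction for $q\ge q_0$. $\square$

### 3.6 Completing the lower bounds

*Proof of Theorems 1.2 and 1.3.* We may assume that $k$ is large. Otherwise a single town suffices, since $W,R\ge n$.

First let $d>2\alpha$. Choose the largest $J$ with $n_J\le n/2$. Then $n_J=\Theta(n)$ and $k=\Theta(9^{dJ})$. Attach a road of length $2\ell_J$ to the right terminal of $H_J$. At its far end, attach one town that brings the number of nodes to $n$. The grid version is a subgraph of the square grid by Lemma 3.3.

*Dimension.* Property (D1) is automatic in the grid version. In the weighted version, a ball of radius less than $r_j$, where $j\le J$, is a single node, or lies in one copy of $H_j$, or lies in the last town and its gate. A ball of radius less than $r_0$ meets at most one town and one road node. So (D1) follows from (4).

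For (D2), suppose that $3\ell_j\le r<3\ell_{j+1}$ with $j<J$. Use each of the $O(9^{d(J-j)})$ copies of $H_j$ as one part. For each $i\ge j$, there are $O(9^{d(J-i)})$ further roads of length $O(\ell_i)$. Each needs $O(1)$ parts in the weighted version and $O(9^{i-j})$ parts in the grid version. Including the last town, the total is $O(9^{d(J-j)})=O(n/r^d)$.

If $r<3\ell_0$, partition every town and road separately. The towns need $O(n/r^d)$ parts. There are $O(n/q)$ roads, and in the grid version their total length is $O(n/\sqrt q)$, so they also need $O(n/r^d)$ parts. If $r\ge3\ell_J$, then $O(1)$ parts suffice, and one part suffices once $r$ exceeds the diameter $O(n^{1/d})$.

*Work and rank.* Draw centers in the independent model, and then add or remove uniformly random centers until there are exactly $k$. This produces a uniform $k$-set, using at most $\sqrt k$ changes in expectation. The last road has $O(\sqrt n)$ nodes. Once their charges are erased, $H_J$ evolves on its own until time $\tau_J$.

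By Lemmas 2.1 and 3.2, the state on $H_J$ at time $\tau_J$ is therefore within expected distance $O(q\sqrt k)$ of a dipole of strength at least
$$x_J=\Omega(q\,9^{(d-\alpha)J})=\Omega(qk^{1-\alpha/d}).$$
Since $1-\alpha/d>1/2$, with probability $1-o(1)$ we have $\chi_{\tau_J}(S)\ge x_J/2$ and $\chi_{\tau_J}(T)\le-x_J/2$.

Each half of $H_J$ has $\Omega(n)$ nodes and diameter less than $\tau_J$. At least $x_J/(2q)$ centers in $S$ have thus explored the whole left half, which gives $W=\Omega(nk^{1-\alpha/d})$. With probability $1-o(1)$, the right half contains $\Omega(k)$ centers. At least $x_J/2$ nodes of $T$ prefer all of these to their own center, which gives the same bound for $R$.

Finally, let $d\le2\alpha$. Join two weighted towns, with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ nodes, by an edge of length $\Theta(n^{1/d})$ that exceeds both diameters. The number of centers in the first town is hypergeometric with variance $\Theta(k)$. By the central limit theorem, with constant probability it deviates from its mean by $\Theta(\sqrt k)$. In that case, $\Omega(\sqrt k)$ centers in one town explore that entire town. In the other town, $\Omega(q\sqrt k)$ nodes are rejected by all of its $\Omega(k)$ centers. Hence $\mathbb EW,\ \mathbb ER=\Omega(n\sqrt k)$. $\square$

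## 4 Upper bounds

Fix any network of dimension $d$. Let $t_i=2^iq^{1/d}$ and $I=\lceil d^{-1}\log_2(\Lambda k)\rceil$. By (D2), the diameter is at most $t_I$. Define
$$p_i=2^{-\alpha i}\sum_{j=0}^i2^{(\alpha-d/2)j}.$$
Thus $p_i=O(2^{-i\min(\alpha,d/2)})$, with an additional factor $i+1$ when $d=2\alpha$.

### 4.1 The remaining charge

**Lemma 4.1.** In either model, $\mathbb E\|\chi_{t_i}\|=O(np_i)$ for $0\le i\le I$.

*Proof.* Split the charges into positive and negative units. Consider any partial pairing of positive units with negative units. Give a pair at distance $s$ the cost $\min\{1,(s/t_i)^\alpha\}$, and give each unpaired unit the cost $1$.

We maintain such a pairing of the uncancelled units without increasing its cost. Suppose that a unit at $c$ cancels a unit at $u$. If they are partners, remove them. If one is unpaired, removing both saves at least $1$ and leaves at most one new unpaired unit.

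Otherwise, their partners are at distances $a\le b$ from them, in some order. These partners are still uncancelled, so $\operatorname{dist}(c,u)\le a$. Pair the two partners, which are at distance at most $2a+b$. By concavity,
$$(2a+b)^\alpha-b^\alpha\le(3a)^\alpha-a^\alpha=a^\alpha,$$
so the cost does not increase.

At time $t_i$, every remaining pair has cost $1$ by separation. Hence $\|\chi_{t_i}\|$ is at most twice the cost of any initial pairing.

To find a cheap initial pairing, we build nested partitions. Start from singletons, each its own representative. At stage $j$, merge the parts whose representatives lie in the same set of a partition given by (D2) for $t_j$, and keep one representative. The resulting parts have diameter at most $4t_j$, and there are $O(k2^{-dj})$ of them.

At stages $j=0,\dots,i$, pair as many remaining units as possible within each part $P$. By Cauchy–Schwarz, the expected number of units left after stage $j$ is
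$$\sum_P\mathbb E|\chi_0(P)|\le\sum_P\sqrt{q|P|}=O(n2^{-dj/2}).$$
Stage $j$ therefore forms $O(n2^{-dj/2})$ pairs in expectation, each of cost $O(2^{\alpha(j-i)})$. Summing these costs and adding the units left after stage $i$ gives $O(np_i)$. $\square$

### 4.2 The active centers

Let $A(t)$ be the number of centers active at time $t$. Clearly $A(t)\le\|\chi_t\|$, but this bound is poor for large $q$, because a center that lacks only one node keeps searching. The next lemma limits this effect.

**Lemma 4.2.** Let $t\ge q^{1/d}$, and suppose that $\mathbb E\|\chi_t\|\le pn$ in the independent model. Then $\mathbb EA(t)=O(kp^{1/5})$ in both models.

*Proof.* By Lemma 2.1, adding centers cannot decrease $A(t)$. The independent model has at least $k$ centers with probability at least $1/2$, since an integer mean of a binomial distribution is a median [10]. So it suffices to treat that model.

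The claim is immediate if $p\ge\Lambda^{-5}$. It follows from $A(t)\le\|\chi_t\|$ if $q<p^{-2/5}$. Otherwise, set
$$\rho=(p^{1/5}q)^{1/d},\qquad G=(p^{2/5}q)^2.$$
Then $1\le\rho\le t$ and $G\ge1$, and every ball of radius $\rho$ has fewer than $q$ nodes. Partition the network into $O(kp^{-1/5})$ cells of diameter at most $\rho$.

For distinct nodes $c,x$ in a cell $Q$, let $g(c,x)$ count the nodes of $Q$ that prefer $x$ to $c$. Thus $g(c,x)+g(x,c)=|Q|$. Call $c$ *exceptional* if $\sum_{x\in Q\setminus\{c\}}g(c,x)<G$. If $Q$ has $s\ge1$ exceptional nodes, then
$$sG>\binom s2|Q|\ge\binom s2s,$$
and so $s\le3\sqrt G$. The expected number of exceptional centers is therefore $O(kp^{1/5})$. By (D1), the same bound holds for the centers that have another center within distance $2\rho$.

Call every other active center *good*. A good center $c$ has received all nodes of its cell $Q$. Make one more node $x\in Q\setminus\{c\}$ a center.

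If $c$ receives a node $u$ by time $t$ in the new process, it also received $u$ in the old one. Indeed, at step $(c,u)$ of the old process, $u$ was negative by Lemma 2.1, and $c$ was active. On the other hand, $c$ now loses all nodes of $Q$ that prefer $x$, since $x$ cannot fill its quota within distance $\rho$. Its new charge at time $t$ is thus at least $g(c,x)$.

Adding $x$ multiplies the probability of the center set by $1/(q-1)$. Given $c$ and the new set, we recover $x$ as the only other center within distance $2\rho$ of $c$. Summing over center sets, good centers, and choices of $x$ gives
$$pn\ge\mathbb E\|\chi_t\|\ge\frac Gq\,\mathbb E[\text{number of good centers}].$$
The last expectation is at most $pnq/G=kp^{1/5}$. $\square$

### 4.3 Summing over scales

*Proof of Theorem 1.4.* By (D1),
$$W\le\Lambda qk+\sum_{i<I}\Lambda q\,2^{d(i+1)}A(t_i).$$
Lemmas 4.1 and 4.2 give $\mathbb EA(t_i)=O(k\min\{qp_i,\,p_i^{1/5}\})$. For either bound, the terms of the sum grow geometrically. Since $2^{dI}=\Theta(k)$, the stated bounds on $\mathbb EW$ follow.

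For the total rank, let $Z_i(u)$ count the centers within distance $t_i$ of a node $u$. Its mean and variance are at most $m_i=\Lambda2^{di}$. The rank of the center assigned to $u$ is at most
$$Z_0(u)+\sum_{i<I}\mathbf 1[\chi_{t_i}(u)<0]\,Z_{i+1}(u).$$
Using $Z_i\le2m_i+(Z_i-\mathbb EZ_i)^2/(4m_i)$ and summing over $u$, we obtain
$$\mathbb ER\le\Lambda n+\sum_{i<I}\Big(2m_{i+1}\,\mathbb E\|\chi_{t_i}\|+\frac n4\Big).$$
Lemma 4.1 gives the stated bound. $\square$

## 5 Conclusions

Random centers speed up circle growing on every network of fixed dimension, and for sufficiently large constant quotas we have determined the exponent of this speedup. In dimension two, the obstruction already occurs in a unit street grid with some streets closed. Our bounds concern the worst network of each dimension, and the constants in the construction are large, so they do not predict running times on any particular map.

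Several questions remain.

- When $q$ grows polynomially with $k$, we have not determined the exponent of the work. In dimension two it lies between $0.684$ and $0.937$. Can many nearly full centers make it exceed the exponent of the total rank?
- Is the logarithmic factor at $d=\log_3 4$ necessary?
- What is the smallest quota for which Theorem 1.2 holds with unit edge lengths?
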